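\documentclass[11pt, leqno]{amsart}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dg}{^{\circ}}
\DeclareMathOperator{\length}{L}
\DeclareMathOperator{\comp}{k}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{example}[theorem]{Example}

\begin{document}
\title[Principal curves and the order of the data]{Penalized principal curves and the order of the data: a three-point criterion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We ask when the multiple penalized principal curves of Kirov and Slep\v{c}ev pass the data in their true order, whatever the weights of the data and the parameters of the functional. In the plane this happens if and only if any three data points, taken in order, span an angle of at least $120\dg$. In every dimension this condition is necessary, and angles above $150\dg$ are sufficient. For such data the non-convex functional reduces to convex problems and dynamic programming. The underlying geometric fact is that a shortest network meeting arbitrary balls centered at the data can be taken to be a path which meets them in order. In the plane we also show that allowing a curve to branch removes every local minimum other than the global one.
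\end{abstract}
\maketitle

\textbf{Classification.} 49Q20, 65D10, 62G99, 90C27

\section{Introduction}

A curve fitted to a point cloud puts the points in an order, and in many applications the order is what one wants. Principal curves go back to Hastie and Stuetzle \cite{HS}. Their length-regularized versions \cite{KKLZ,LS} are closely related to the average-distance problem for networks \cite{BOS}. Kirov and Slep\v{c}ev \cite{KS} introduced a functional which penalizes both the length and the number of curves, and used it to sort the frames of a movie. They pointed out that the order is the main obstacle to minimization. Once the data are assigned to the vertices of a polygon, what remains is a convex problem of fused lasso type, while poor local minima typically arise from a wrong order.

This raises the question of whether the \emph{global} minimizer has the right order. For noiseless data on an injective curve, Warren, Afanassiev, Kobayashi, Kim, and Schiebinger \cite{W} showed that the order is recovered in the limit of vanishing penalty. We ask for which data the order is exactly right at \emph{every} value of the parameters and for \emph{every} choice of weights.

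Our first aim is to answer this question in the plane. If three points form a corner sharper than $120\dg$, then for suitable weights it is cheaper to approach the two outer points together, along the bisector. We show that this is the only obstruction. When it is absent, neither a curve with a different order nor a branching network can improve on the ordered curve, and different components never share a stretch of the data.

Our second aim is a criterion that does not depend on the dimension. The planar argument does not extend, and we proceed differently. We grow an arbitrary competitor from a single point, and follow the shortest ordered polygon that is at least as close to every data point. We prove that this polygon never lengthens faster than the competitor. This works when all triples span more than $135\dg$ and the increments of the data are pairwise less than $60\dg$ apart, in particular when all triples span more than $150\dg$. We do not know whether $120\dg$ suffices in dimension three and higher.

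\subsection{Outline}
Section \ref{sec:basic} introduces the functionals and collects their first-order properties. In Section \ref{sec:main} we state the main theorems and prove them, first for one curve and then for several. Section \ref{sec:comp} explains how to compute global minimizers. Section \ref{sec:disc} discusses the results and related work. Appendix \ref{app} proves the estimate on which the result in higher dimensions rests.

\section{The functionals and their first-order properties}\label{sec:basic}

The data are distinct points $x_1,\dots,x_n\in\R^d$, listed in their true order, with weights $w_i>0$.

\subsection{Multiple curves and the ordered polygon}
Let $\gamma$ be a family of $\comp(\gamma)$ Lipschitz curves, possibly constant, with total length $\length(\gamma)$ and image $\Gamma$. For $\lambda_1,\lambda_2>0$ the functional of \cite{KS}, with squared distances, is
\begin{equation}\label{mppc}\tag{MPPC}
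E(\gamma)=\sum_{i=1}^n w_i\,d(x_i,\Gamma)^2+\lambda_1\big(\length(\gamma)+\lambda_2(\comp(\gamma)-1)\big).
\end{equation}
Its restriction to single curves is called (PPC). Both have minimizers \cite{KS,LS}. We say that $\gamma$ \emph{respects the order} if its curves can be listed and oriented so that, traversing them in turn, one meets nearest points of $\Gamma$ to $x_1,\dots,x_n$ in this order. Ties are allowed.

Multiplying the energy by a constant, \emph{we assume from now on that $\lambda_1=2$}. For $y=(y_1,\dots,y_n)$ let
\begin{equation}\label{F}
F(y)=\sum_{i=1}^n w_i|x_i-y_i|^2+2\length(y),\qquad \length(y)=\sum_{j=1}^{n-1}|y_{j+1}-y_j|.
\end{equation}
This is a group fused lasso functional \cite{BV}. It is strictly convex, and we call its minimizer the \emph{ordered polygon}. The ordered polygon, as a curve, has energy at most $\min F$. Every single curve that respects the order has energy at least $\min F$.

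Write
\[
f_i=w_i(x_i-y_i),\qquad T_j=\sum_{i>j}f_i,\qquad \ell_j=|y_{j+1}-y_j|.
\]
Then $y$ minimizes $F$ if and only if
\begin{equation}\label{EL}
T_0=0,\qquad |T_j|\le1,\qquad y_{j+1}-y_j=\ell_jT_j\qquad(1\le j<n).
\end{equation}

\subsection{Chains}
For $\vartheta\le60\dg$ we call the data a \emph{$\vartheta$-chain} if $\angle x_ix_jx_l\ge180\dg-\vartheta$ whenever $i<j<l$. Let $x(t)$, $t\in[1,n]$, be the piecewise linear interpolation of the data, and let $X$ be its image. Let $C_t$ be the convex cone generated by the vectors $x(t)-x_i$ for $i\le t$ and $x_i-x(t)$ for $i\ge t$. It contains $x_n-x_1$, and it contains every forward chord of $X$ which starts or ends at $x(t)$.

\begin{lemma}\label{cone}
In a $\vartheta$-chain any two nonzero vectors of $C_t$ make an angle of at most $\vartheta$.
\end{lemma}

\begin{proof}
Consider the condition $\langle b-a,c-b\rangle\ge|b-a||c-b|\cos\vartheta$. With two of the points fixed, the admissible positions of the third form a convex set. For $a$ or $c$ this set is a cone. For $b$ it is obtained by rotating a circular segment, smaller than a half-disc, about its chord $[a,c]$. Hence the data remain a $\vartheta$-chain when $x(t)$ is inserted.

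This bounds the angle between a generator with $i<t$ and one with $i>t$. Two generators of the same kind make an acute angle of a triangle whose obtuse angle is at least $180\dg-\vartheta$. Finally, the inequality $\langle a,b\rangle\ge|a||b|\cos\vartheta$ passes to nonnegative combinations.
\end{proof}

We repeatedly use that vectors $a,b$ at an angle of at most $60\dg$ satisfy
\begin{equation}\label{sixty}
|a-b|^2\le|a|^2+|b|^2-|a||b|\le\max(|a|,|b|)^2 .
\end{equation}

\subsection{Networks and first variation}
A \emph{network} is a finite tree with vertices placed in $\R^d$ and straight edges of positive length, together with an assignment of a vertex $y_i$ to each $x_i$. Edges may cross. Its energy is $\sum w_i|x_i-y_i|^2$ plus twice its length. The \emph{forces} at a vertex $v$ are the vectors $w_i(x_i-v)$ of the points assigned to $v$, and the unit vectors along the edges leaving $v$. The network is \emph{stable} if at each vertex the forces sum to zero and every subfamily of them has sum of norm at most one.

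Networks of least energy exist, since one only needs to consider trees with at most $2n$ vertices, and edges of length zero can be contracted. They are stable. Indeed, moving a vertex shows that its forces balance. If a subfamily has sum $f\neq0$, detach it, move it by $\varepsilon f/|f|$, and join it to the old vertex by a new edge. The energy changes by $2\varepsilon(1-|f|)+o(\varepsilon)$.

\subsection{Cuts of the ordered polygon}
Let $y$ minimize $F$. A \emph{cut} consists of a point $o$ of the polygon and a decomposition $w=w^-+w^+$ into past and future, of one of two kinds. In the first, $o\in[y_j,y_{j+1}]$ and the past consists of the points $i\le j$. In the second, $o=y_j$ and the past consists of the points $i<j$ and a part of the weight $w_j$. The next lemma says that each side of a cut acts as one weighted point.

\begin{lemma}\label{cut}
For every cut there are masses $m_\pm\ge0$ and points $z_\pm$ with the following properties.
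\begin{enumerate}
\item[(i)] If $w^\pm=0$ then $m_\pm=0$. Otherwise $m_\pm>0$, and $z_\pm$ is a convex combination, with positive coefficients, of the points that carry $w^\pm$. Both $m_\pm$ and $m_\pm z_\pm$ vary continuously with the cut.
\item[(ii)] $m_\pm(z_\pm-o)=\sum_iw_i^\pm(x_i-y_i)$. In particular $o$ is the center of mass of $z_-$ and $z_+$.
\item[(iii)] For each $\tilde o\in\R^d$ there is a network for the weights $w^\pm$, with a vertex at $\tilde o$, whose energy exceeds that of the corresponding side of the polygon by at most $m_\pm(|z_\pm-\tilde o|^2-|z_\pm-o|^2)$.
\end{enumerate}
\end{lemma}

\begin{proof}
We construct $(m,z)=(m_-,z_-)$ by advancing the cut, starting from $m=0$. The future is treated symmetrically. When a weight $\theta$ at $x_j$ enters the past, add $\theta$ to $m$ and $\theta x_j$ to $mz$. This preserves all the assertions.

When $o$ slides from $y_j$ to $y_j+sT_j$ with $0<s\le\ell_j$, keep $z$ and replace $m$ by $\hat m$, where $1/\hat m=1/m+s$. Since $y_j-z=T_j/m$, we have $o-z=T_j/\hat m$, which is (ii). For (iii), take the previous network with a vertex at a point $b$ and add the edge $[b,\tilde o]$. Using $2|\tilde o-b|\le s+|\tilde o-b|^2/s$ and $|T_j|=1$, the excess for the best $b$ is at most
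\[
\min_b\Big(m|z-b|^2+\frac{|\tilde o-b|^2}{s}\Big)-\frac1m-s=\hat m|z-\tilde o|^2-\hat m|z-o|^2 .\qedhere
\]
\end{proof}

Take the cut between $j$ and $j+1$ with $o=y_j$. By (ii), $T_j$ is a positive multiple of both $z_+-y_j$ and $z_+-z_-$. In a $60\dg$-chain we therefore have $T_j\in C_j\cap C_{j+1}$. If $\ell_j>0$, then $|T_{j\pm1}|\le1=|T_j|$ gives $\langle f_j,T_j\rangle\le0\le\langle f_{j+1},T_j\rangle$. With Lemma \ref{cone} this yields
\begin{equation}\label{normal}
\langle x_i-y_j,T_j\rangle\le0\ \text{ for }i\le j,\qquad \langle x_i-y_{j+1},T_j\rangle\ge0\ \text{ for }i>j.
\end{equation}
Consequently
\begin{equation}\label{nearest}
|x_i-y_i|\le|x_i-y_j|\qquad\text{for all }i,j.
\end{equation}

\subsection{Weights and balls}
We say that the data have the \emph{domination property} if for every nonempty compact connected set $\Sigma$ there is $y=(y_1,\dots,y_n)$ with
\begin{equation}\label{dom}
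|x_i-y_i|\le d(x_i,\Sigma)\ \text{ for all }i,\qquad \length(y)\le\mathcal H^1(\Sigma).
\end{equation}
In other words, for closed balls of any radii centered at the data, a shortest connected set meeting all the balls can be chosen to be a path that meets them in order.

\begin{lemma}\label{dual}
Let $r_1,\dots,r_n,\ell\ge0$. If no $y$ satisfies $|x_i-y_i|\le r_i$ for all $i$ and $\length(y)\le\ell$, then there are positive weights for which $\min F>\sum w_ir_i^2+2\ell$.
\end{lemma}

\begin{proof}
Consider the set of $(a_1,\dots,a_n,b)$ for which some $y$ has $|x_i-y_i|^2\le a_i$ and $\length(y)\le b$. It is closed, convex, contained in the nonnegative orthant, and stable under increasing the coordinates. Separate it strictly from $(r_1^2,\dots,r_n^2,\ell)$. The coefficients of the separating functional are nonnegative, and a small increase makes them positive while keeping the separation. Rescale the last one to $2$.
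\end{proof}

A compact connected set containing a given finite set is at least as long as a Steiner minimal tree of that set \cite{GP,PS}. Hence, by Lemma \ref{dual}, \emph{the domination property holds if and only if, for all weights, no network has energy below $\min F$}.

\section{Relation between the minimizers and the order of the data}\label{sec:main}

\subsection{An obstruction and the main results}

\begin{example}\emph{A sharp corner.}\label{corner}
Suppose that $i<j<l$ and $\beta=\angle x_ix_jx_l<120\dg$. Let $e$ be the unit bisector of this angle and $\Sigma=[x_j,x_j+\varepsilon e]$. If $y$ is at least as close as $\Sigma$ to each data point, in the sense of \eqref{dom}, then $y_j=x_j$ and
\[
\length(y)\ge|y_i-x_j|+|y_l-x_j|\ge2\varepsilon\cos(\beta/2)-O(\varepsilon^2)>\varepsilon
\]
for small $\varepsilon$. So the domination property fails. By Lemma \ref{dual} there are weights for which the segment $\Sigma$ has less energy than any single curve that respects the order. For large $\lambda_2$ all minimizers of \eqref{mppc} are single curves, and so none of them respects the order.
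\end{example}

\begin{theorem}\label{plane}
For $d=2$ the following are equivalent.
\begin{enumerate}
\item[(i)] $\angle x_ix_jx_l\ge120\dg$ whenever $i<j<l$.
\item[(ii)] For all weights and parameters, some minimizer of \eqref{mppc} respects the order.
\item[(iii)] For all weights and parameters, every minimizer of \eqref{mppc} respects the order, and consists of the ordered polygons of consecutive blocks of the data.
\item[(iv)] The data have the domination property.
\end{enumerate}
When these hold, the ordered polygon is the only stable network, up to subdivision of edges.
\end{theorem}

\begin{theorem}\label{space}
In every dimension, each of (ii), (iii), (iv) implies (i). Conversely, (ii), (iii), (iv) hold provided that
\begin{equation}\label{H}
\angle x_ix_jx_l>135\dg\ \ (i<j<l)\qquad\text{and}\qquad \angle(x_{i+1}-x_i,\,x_{j+1}-x_j)<60\dg\ \ (i<j).
\end{equation}
\end{theorem}

Condition \eqref{H} holds if all triples span more than $150\dg$, as one sees by comparing two increments with the chord between them. It also holds if the increments are pairwise less than $45\dg$ apart. Both (i) and \eqref{H} pass to subsequences of the data.

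\begin{example}\emph{Arcs, graphs and helices.}
Condition (i) holds for any sample from a circular arc of at most $120\dg$, or from the graph of a function with Lipschitz constant $1/\sqrt3$. Neither constant can be increased. Condition \eqref{H} holds for any sample from the graph of a map $\R\to\R^{d-1}$ with Lipschitz constant below $\sqrt2-1$. This includes helices of steep pitch with any number of turns.
\end{example}

Example \ref{corner} proves the necessity statements in both theorems. The rest of this section proves sufficiency.

\subsection{One curve in the plane}\label{sec:plane}
Let the data be a planar $60\dg$-chain. The following lemma adapts the wedge property of Steiner trees, due to Gilbert and Pollak \cite{GP}, to networks that are only attracted by the data.

\begin{lemma}\label{ray}
Let $o\notin X$ be an interior point of an edge of a stable network, and let $e$ be either unit vector along that edge. Then the ray $o+\R_+e$ meets $X$.
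\end{lemma}

\begin{proof}
The directions in which $X$ is seen from $o$ form a compact connected subset of the circle. We claim that its complement, an open arc, is longer than $120\dg$. Take $x_n-x_1$ to be horizontal. The claim is clear if the vertical line through $o$ misses $X$. Otherwise $o-x(t)$ is vertical for some $t$. By Lemma \ref{cone} it lies in a component $\mathcal U$ of the complement of $C_t\cup(-C_t)$, which is an open convex wedge of angle at least $120\dg$. The closed wedge $o+\overline{\mathcal U}\subset x(t)+\mathcal U$ misses $X$, and the claim follows.

Suppose that the ray misses $X$. Then there is a closed convex wedge $\mathcal W$ with apex $0$, of angle strictly between $120\dg$ and $180\dg$, such that $e\in\mathcal W$ and $o+\mathcal W$ misses $X$. Follow the edge in direction $e$ to its endpoint $v\in o+\mathcal W$. The other forces at $v$ sum to $e$. Each nonzero one, $f$, satisfies $|f-e|\le1$ and hence $\langle f,e\rangle>0$.

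Suppose none of these nonzero forces lies in $\mathcal W$. Group them according to the side of $e$ on which they lie. Both groups are nonempty, their sums have norm at most one, and these sums make an angle greater than $120\dg$. This gives $|e|<1$, which is absurd. So some nonzero force lies in $\mathcal W$. It does not come from a data point, because $v+\mathcal W$ misses $X$. Hence another edge leaves $v$ with direction in $\mathcal W$. Repeating the argument produces an infinite path in a finite tree.
\end{proof}

Consider an edge of a stable network. It meets $X$ in finitely many points and segments. By Lemma \ref{ray}, it therefore has an interior point $o$ which is also interior to a chord $[x(s),x(s')]$ parallel to the edge, with $s<s'$. Orient the edge by the unit vector $T$ along $x(s')-x(s)$.

The vectors $x(s)-x_1$ and $x_n-x(s')$ vanish or are within $60\dg$ of $T$. Adding them to $x(s')-x(s)$ shows that the angle between $T$ and $x_n-x_1$ is strictly less than $60\dg$. By stability, two edges at a vertex make an angle of at least $120\dg$. Thus each vertex has at most one outgoing and one incoming edge, and the network is an oriented path. A vertex without data is not an end of the path, and the path is straight there, so we may erase it.

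Next let $h(t)=\langle x(t)-o,T\rangle$. Since $T\in C_t$ for $s\le t\le s'$, Lemma \ref{cone} shows that $h$ is negative on $[1,s]$, increasing on $[s,s']$, and positive on $[s',n]$. If $x_i$ is assigned to the initial vertex of the edge, then $|f_i+T|\le1$, so $\langle f_i,T\rangle\le0$ and $h(i)<0$. Likewise $h(j)>0$ if $x_j$ is assigned to the final vertex. Therefore $i<j$, and the path visits the data in order. Stability now gives \eqref{EL}, so the network is the ordered polygon.

In particular the least energy of a network is $\min F$, and the domination property holds. Finally, let $\gamma$ minimize (PPC). Choose any nearest points on $\gamma$ and join them in the order in which $\gamma$ visits them. This network has energy at most $E(\gamma)\le\min F$. Hence it is the ordered polygon and has the same length as $\gamma$, so $\gamma$ traces it.

\subsection{One curve in any dimension}\label{sec:space}
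Assume \eqref{H}. We use the following estimate, proved in Appendix \ref{app}.

\begin{lemma}\label{key}
Let $y$ minimize $F$, let $v\in\R^d$, and let $A$ be a set of indices such that $|x_i-v|\le|x_i-y_i|$ for all $i\in A$. Then $\big|\sum_{i\in A}w_i(x_i-v)\big|\le1$.
\end{lemma}

To prove the domination property we may assume that $\Sigma$ is a finite tree with straight edges, of length $\ell$. Starting from one vertex, draw its edges one after another at unit speed, each from a point already drawn. Let $\Sigma_s$ be the set drawn by time $s\in[0,\ell]$, and let $v(s)$ be the current tip. Fix $\varepsilon>0$ and put
\[
R_i(s)=d(x_i,\Sigma_s)^2+\varepsilon,\qquad \Phi(R)=\min\{\length(y):|x_i-y_i|^2\le R_i\text{ for all }i\}.
\]
The function $\Phi$ is convex and finite on the open positive orthant. So $\varphi(s)=\Phi(R(s))$ is Lipschitz, and $\varphi(0)=0$.

Let $s$ be a time at which $v$, $R$ and $\varphi$ are differentiable, and let $y$ attain $\varphi(s)$. The constraints are strictly feasible, so there are Lagrange multipliers $w_i\ge0$. That is, $y$ minimizes $F$ with these weights, $|x_i-y_i|^2=R_i(s)$ whenever $w_i>0$, and $-w/2$ is a subgradient of $\Phi$ at $R(s)$. Applying the subgradient inequality on both sides of $s$ gives $\varphi'(s)=-\frac12\sum w_iR_i'(s)$.

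Let $A$ be the set of $i$ with $w_iR_i'(s)\ne0$. For $i\in A$ the tip is a nearest point of $\Sigma_s$ to $x_i$. Since $R_i\le|x_i-v|^2+\varepsilon$ at all times, with equality at $s$, we have $R_i'(s)=-2\langle x_i-v(s),v'(s)\rangle$. Also $|x_i-v(s)|\le|x_i-y_i|$. If $A$ is not empty, apply Lemma \ref{key} to the subsequence of points with positive weight. We obtain
\[
\varphi'(s)=\Big\langle\sum_{i\in A}w_i(x_i-v(s)),\,v'(s)\Big\rangle\le1 .
\]
Thus $\varphi(\ell)\le\ell$, and letting $\varepsilon\to0$ proves \eqref{dom}.

Now fix positive weights and let $y$ minimize $F$. Let $\gamma$ minimize (PPC), with any choice of nearest points $\bar y_i$. Condition \eqref{H} is open. So for all data $\tilde x$ near $x$ the domination property gives
\[
\sum_iw_i|\tilde x_i-\bar y_i|^2+2\length(\gamma)\ \ge\ \min_{\tilde y}\Big(\sum_iw_i|\tilde x_i-\tilde y_i|^2+2\length(\tilde y)\Big),
\]
with equality at $\tilde x=x$. The right side is a Moreau envelope, which is differentiable with gradient $(2w_i(x_i-y_i))_i$ at $x$. Comparing gradients gives $\bar y=y$, and then $\length(\gamma)=\length(y)$.

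The nonzero increments of $y$ lie in the cone generated by the increments of the data, so they make acute angles. Hence two nonconsecutive vertices of the polygon are farther apart than the ends of any edge between them. The polygon is therefore the unique minimum spanning tree of its distinct vertices, and $\gamma$ traces it.

\subsection{Several curves}\label{sec:several}
Assume that the data are a planar $60\dg$-chain or satisfy \eqref{H}. Let $\gamma$ minimize \eqref{mppc}, and assign each point to a nearest curve. Each curve receives a nonempty cluster and minimizes (PPC) for it. By Sections \ref{sec:plane} and \ref{sec:space} it is the ordered polygon of its cluster, with the vertices $y_i$ as nearest points. The next lemma thus completes the proofs of Theorems \ref{plane} and \ref{space}.

\begin{lemma}
Each cluster consists of consecutive indices.
\end{lemma}

\begin{proof}
Otherwise two clusters $A,A'$ interlace, meaning that an index of one lies between two indices of the other. No two networks sharing the weights of $A\cup A'$ have less total energy than the two polygons. Indeed, we could assign each point to the nearer network and then replace the networks by ordered polygons. For the same reason the polygons are disjoint, as otherwise we could save a curve.

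\emph{Step 1: a balanced pair of cuts.} Cut both polygons so that, for a common time $t$, the pasts are carried by indices $\le t$ and the futures by indices $\ge t$. Use the notation of Lemma \ref{cut}, with primes for $A'$. Put $m=m_-+m_+$ and
\[
P=\frac{m_+}{m}(z_+-x(t)),\qquad Q=\frac{m_-}{m}(x(t)-z_-),\qquad V=\frac{m_-m_+}{m^2}|z_+-z_-|^2 .
\]
Then $P,Q,P',Q'\in C_t$. The time and the two cuts can be advanced continuously from a state with $Q=Q'=0$ to a state with $P=P'=0$. So at some state
\begin{equation}\label{bal}
|P|+|P'|=|Q|+|Q'| .
\end{equation}
Fix this state and take $x(t)$ as the origin. Then $o=P-Q$ and $o'=P'-Q'$. The vector $\Delta=o'-o$ is nonzero, so we may choose the unit of length to make both sides of \eqref{bal} equal to one.

\emph{Step 2: exchanges.} Suppose $V>0$. Detach one side of the first polygon and attach it to the second at its cut. By Lemma \ref{cut}(iii) and optimality, this cannot lower the two-means cost of the four weighted points. That is,
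\[
\frac{m_\pm m'}{m_\pm+m'}|z_\pm-o'|^2\ge mV,\qquad\text{or}\qquad |z_\pm-o'|^2\ge\Big(\frac m{m_\pm}+\frac m{m'}\Big)V .
\]
Since $|z_\pm-o|^2=Vm_\mp/m_\pm$, the points $z_\pm$ are strictly closer to $o$ than to $o'$:
\begin{equation}\label{vor}
2\langle z_\pm,\Delta\rangle<|o'|^2-|o|^2 .
\end{equation}
Averaging the two exchange inequalities with weights $m_\pm/m$ gives $|\Delta|^2+V\ge(2+m/m')V$. Hence $V\le|\Delta|^2m'/(m+m')$, which also holds if $V=0$. Adding the same bound for $A'$, we find
\begin{equation}\label{VV}
V+V'\le|\Delta|^2 .
\end{equation}

\emph{Step 3: a consequence of interlacing.} Put $U=|P|+|Q'|$ and $W=|P'|+|Q|$. We show that, up to exchanging the clusters and reversing the order,
\begin{equation}\label{trans}
U\le W\quad\text{and}\quad\langle c,\Delta\rangle<0\ \text{ for some }c\in C_t .
\end{equation}
If $V,V'>0$, label the clusters so that $U\le W$ and take $c=z_+-z'_-$. Then \eqref{trans} follows from \eqref{vor} and its analogue for $A'$.

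If $V'=0$, then $A'$ lies in $[1,t]$ or in $[t,n]$ by Lemma \ref{cut}(i). We may assume the latter, so that $Q'=0$. If also $V=0$, interlacing forces $A\subset[t,n]$ and $Q=0$, contradicting $|Q|+|Q'|=1$. So $V>0$. By \eqref{bal} we have $U\le W$ and $|o'|=|Q|-|P|\le|o|$. Now \eqref{vor} shows that $c=z_+$ works. The case $V=0$ is symmetric.

\emph{Step 4: conclusion.} Write $\Delta=a-b$ with $a=P'+Q$ and $b=P+Q'$, and normalize $|c|=1$. By Lemma \ref{cone} and \eqref{trans},
\[
W/2\le\langle c,a\rangle<\langle c,b\rangle\le U\le W .
\]
Thus $W=1+\epsilon$ and $U=1-\epsilon$ with $0\le\epsilon<1/3$. Moreover $|a|\in[W/2,W]$ and $|b|\in[W/2,U]$. On this range $|a|^2+|b|^2-|a||b|$ is nondecreasing in both norms, so \eqref{sixty} gives
\[
|\Delta|^2\le U^2+W^2-UW=1+3\epsilon^2 .
\]
On the other hand, expanding $V$ gives $V\ge2|P||Q|+2\langle P,Q\rangle\ge3|P||Q|$, and likewise for $V'$. We have $|Q|-|P|=|P'|-|Q'|=\epsilon$, and the four norms sum to $2$. Hence
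\[
V+V'\ge\tfrac34\big((|P|+|Q|)^2+(|P'|+|Q'|)^2-2\epsilon^2\big)\ge\tfrac32(1-\epsilon^2)>1+3\epsilon^2 .
\]
This contradicts \eqref{VV}.
\end{proof}

\section{Computing global minimizers}\label{sec:comp}

For general data, \eqref{mppc} contains the Euclidean traveling salesman path problem as a limit of large weights and large $\lambda_2$. For the data of Theorems \ref{plane} and \ref{space} no search over orders is needed. Let $F_{i,j}$ be the minimum of \eqref{F} for the block $x_i,\dots,x_j$, and set
\[
M_0=-\lambda_1\lambda_2,\qquad M_j=\min_{0\le i<j}\big(M_i+F_{i+1,j}+\lambda_1\lambda_2\big).
\]
By assertion (iii), $M_n$ is the global minimum of \eqref{mppc}, and tracing back the recursion gives a minimizer. This requires $n(n+1)/2$ strictly convex problems, of the type solved by ADMM in \cite{KS}. The order need not be supplied. In a $60\dg$-chain $x_1,x_n$ are the farthest pair, and the distance from $x_1$ increases strictly along the data.

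The domination property does not refer to the exponent of the distance. So for any cost that is nondecreasing in the distances $d(x_i,\Sigma)$, with a length penalty or a length constraint, minimization over connected sets reduces to minimization over ordered sequences $y$. For $\sum w_id(x_i,\Sigma)^p$ with $p\ge1$, and for $\max_id(x_i,\Sigma)$, the reduced problem is convex.

\section{Discussion and conclusions}\label{sec:disc}

We have characterized the planar data whose order is respected at all scales and for all sampling densities, and obtained a sufficient condition that is uniform in the dimension. The admissible data lie on Lipschitz graphs over their end-to-end chord, and may oscillate at arbitrarily many scales. Example \ref{corner} shows that this restriction belongs to the functional: any guarantee for data that turn more sharply, such as a spiral, must restrict the weights or the parameters.

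Kirov and Slep\v{c}ev observed numerically that enlarging the configuration space helps to avoid local minima. The last assertion of Theorem \ref{plane} is an exact statement of this kind, with branching as the enlargement.

For $d\ge3$ our results place the critical three-point angle between $120\dg$ and $150\dg$. The gap comes from Steps 2 and 4 of Appendix \ref{app}. If Lemma \ref{key} holds for all $60\dg$-chains, then Section \ref{sec:space} gives the domination property for them in every dimension.

\subsection{Relation to other approaches}
The closest result on ordering is that of \cite{W}. It applies to general curves in metric spaces and concerns the limit of vanishing penalty, whereas ours are exact at every penalty for a smaller class. Polak and Wolansky \cite{PW} studied a closely related relaxation of the planar traveling salesman problem. Global minimizers of distance functionals have been identified in special geometries, notably for tubular neighborhoods by Tilli \cite{T}, and for the maximal distance to a circle by Cherkashin and Teplitskaya \cite{CT}.

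With all radii zero, the domination property says that the polygon through the data is a Steiner minimal tree. Results of this kind were obtained for zigzag lines by Du, Hwang, and Weng \cite{DHW} and for points on a circle by Rubinstein and Thomas \cite{RT}. Positive radii lead to routing problems with neighborhoods \cite{AH}. Requiring one order to be optimal for all radii resembles the master tour problem of De\u{\i}neko, Rudolf, and Woeginger \cite{DRW}, where one tour must be optimal for all subsets. That corresponds to radii equal to zero or infinity.

The exchange in Section \ref{sec:several} is Hartigan's transfer test for $k$-means \cite{H}, applied to whole sides of a curve through Lemma \ref{cut}. The recursion in Section \ref{sec:comp} is the standard one for grouping ordered data, as in Fisher's treatment of $k$-means on a line \cite{Fi}.

\appendix
\section{Proof of Lemma \ref{key}}\label{app}

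Let $C$ be the convex cone generated by the increments of the data. It contains every $C_t$ and every $T_j$. By \eqref{H}, angles in $C$ are at most $60\dg$ and angles in $C_t$ are at most $45\dg$.

Suppose that the lemma fails for $v$, and let $A$ be a set for which it fails that is minimal under inclusion. Let $a$ be its total weight and $z$ its center of mass. Put $S(o)=\sum_{i\in A}w_i(x_i-o)=a(z-o)$, so that $|S(v)|>1$.

\emph{Step 1: consequences of minimality.} Partition $A$ into nonempty sets $A_\pm$, with weights $a_\pm$ and corresponding sums $S_\pm(o)$. Call $o$ \emph{exterior} if $|S(o)|>\max|S_\pm(o)|$. We have
\[
|S(o)|^2=\frac a{a_-}|S_-(o)|^2+\frac a{a_+}|S_+(o)|^2-\text{const},
\]
and both coefficients exceed one. Therefore
\begin{equation}\label{mono}
\text{if $o$ is exterior and $|S_\pm(\tilde o)|\ge|S_\pm(o)|$ for both signs, then $\tilde o$ is exterior.}
\end{equation}
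By minimality $v$ is exterior. By \eqref{nearest}, $|x_i-y_j|\ge|x_i-v|$ for $i\in A$ and all $j$. Since $|S_\pm(o)|^2=a_\pm\sum_{A_\pm}w_i|x_i-o|^2-\text{const}$, it follows that every $y_j$ is exterior.

At an exterior point $\langle S_\pm,S\rangle>0$. Taking one of the two parts to be a single point gives
\begin{equation}\label{pos}
\langle x_i-y_j,z-y_j\rangle>0\qquad\text{for }i\in A\text{ and all }j .
\end{equation}
This also holds if $A=\{i\}$, since then $z=x_i$ and $|z-y_j|\ge|z-v|>0$.

\emph{Step 2: a sign property.} Let $\min A<t<\max A$, let $o$ be one of the $y_j$, and put $\rho=x(t)-o$. We claim that
\begin{equation}\label{sign}
\text{if $\langle\rho,z-o\rangle\le0$, then $\rho$ is orthogonal to no nonzero vector of $C_t$.}
\end{equation}
Split $A$ into the indices $\le t$ and the indices $>t$. Put $P=S_+(x(t))$ and $Q=-S_-(x(t))$, which lie in $C_t$. Writing $S,S_\pm$ for the values at $o$, we have
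\[
S_+=P+a_+\rho,\qquad S_-=-Q+a_-\rho .
\]
Let $e=S/|S|$. As $\langle\rho,e\rangle\le0<\langle S_\pm,e\rangle$, we can write $\langle P,e\rangle=|P|\sin\alpha$ and $\langle Q,e\rangle=-|Q|\sin\beta$, where $\alpha,\beta>0$ and $\alpha+\beta\le\angle(P,Q)\le45\dg$. Moreover
\[
|S|\le|P|\sin\alpha+|Q|\sin\beta .
\]
By \eqref{sixty} the point $x(t)$ is not exterior. So by \eqref{mono} either $|P|<|S_+|$ or $|Q|<|S_-|$. By symmetry assume the latter. If $\rho$ were orthogonal to a unit vector $c\in C_t$, then
\[
|P|\le\sqrt2\,\langle P,c\rangle=\sqrt2\,\langle S_+,c\rangle<\sqrt2\,|S| .
\]
We would obtain $1<\sqrt2\sin(45\dg-\beta)+\sin\beta=\cos\beta$. This proves \eqref{sign}.

\emph{Step 3: forces that point away from $z$.} Put $u_i=z-y_i$ and $g_i=\langle x_i-y_i,u_i\rangle$, and write $g_i^-=\max(-g_i,0)$. By \eqref{pos}, $g_i>0$ on $A$. Suppose $\min A<j<\max A$ and $g_j<0$. By \eqref{sign}, the function $\langle x_j-y_j,\cdot\rangle$ has a constant strict sign on the convex set $C_j\setminus\{0\}$. Call $j$ \emph{late} if this sign is positive, and \emph{early} otherwise.

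Suppose that a late index exists, and let $j$ be the smallest. Then $y_j=\dots=y_n$. Otherwise let $l\ge j$ be the first index with $\ell_l>0$. By Lemma \ref{cut}, $T_l$ is a positive multiple of $(z_+-x_j)+(x_j-y_j)$, where $z_+$ is a convex combination of $x_{l+1},\dots,x_n$. Since $z_+-x_j\in C_j$, we get $\langle x_j-y_l,T_l\rangle>0$, contrary to \eqref{normal}.

By \eqref{pos} there is a last time $t\in(\min A,j)$ at which $\langle x(t)-y_j,u_j\rangle=0$. For $s\in[t,j]$, \eqref{sign} shows that $\langle x(s)-y_j,x_n-x_1\rangle\ne0$. This quantity is positive at $s=j$, and hence at $s=t$. By \eqref{sign} again, $x(t)-y_j$ has nonnegative inner product with every vector of $C_t$.

Let $\zeta$ be the projection of $-u_j$ onto $C_t$. For $c\in C_t$ we have $\langle c,\zeta\rangle\ge0$ and $\langle c,\zeta\rangle\ge-\langle c,u_j\rangle$. For $i\ge j$ take $c=x_i-x(t)$. Then $g_i=\langle c,u_j\rangle$, and so $g_i^-\le\langle c,\zeta\rangle\le\langle x_i-y_i,\zeta\rangle$. Summing,
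\begin{equation}\label{late}
\sum_{i\ge j}w_ig_i^-\le\langle T_{j-1},\zeta\rangle\le|\zeta|=-\langle\nu_+,u_n\rangle ,
\end{equation}
where $\nu_+=\zeta/|\zeta|$, or $\nu_+=0$ if $\zeta=0$. Symmetrically, if an early index exists and $j'$ is the largest, there is $\nu_-\in C$ with $|\nu_-|\le1$ and
\begin{equation}\label{early}
\sum_{i\le j'}w_ig_i^-\le\langle\nu_-,u_1\rangle .
\end{equation}

\emph{Step 4: summation.} If a late index exists put $q=n$. Otherwise put $q=\max A$ and $\nu_+=T_q$. If an early index exists put $p=1$. Otherwise put $p=\min A$ and $\nu_-=T_{p-1}$. In all cases $\nu_\pm\in C$ and $|\nu_\pm|\le1$. Summation by parts and \eqref{EL} give
\[
\sum_{i=p}^qw_ig_i=\langle T_{p-1},u_p\rangle-\langle T_q,u_q\rangle-\sum_{i=p}^{q-1}\ell_i .
\]
Every negative term on the left is covered by \eqref{late} or \eqref{early}, and $T_0=T_n=0$. Hence for any $l\in A$,
\[
\sum_{i\in A}w_ig_i\le\langle\nu_-,u_p\rangle-\langle\nu_+,u_q\rangle-\sum_{i=p}^{q-1}\ell_i\le\langle\nu_--\nu_+,u_l\rangle\le|u_l| .
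\]
The second inequality uses $|u_p-u_l|+|u_l-u_q|\le\sum_{i=p}^{q-1}\ell_i$, and the third uses \eqref{sixty}. With $\delta=\min_{l\in A}|u_l|$ we conclude that
\begin{align*}
a|z-v|^2&=\sum_{i\in A}w_i\big(|x_i-v|^2-|x_i-z|^2\big)\le\sum_{i\in A}w_i\big(|x_i-y_i|^2-|x_i-z|^2\big)\\
&=\sum_{i\in A}w_i\big(2g_i-|u_i|^2\big)\le2\delta-a\delta^2\le\frac1a .
\end{align*}
Thus $|S(v)|\le1$, a contradiction. \qed

\begin{thebibliography}{99}
\bibitem{AH} E.~M. Arkin and R.~Hassin, \emph{Approximation algorithms for the geometric covering salesman problem}, Discrete Appl. Math., 55 (1994).
\bibitem{BV} K.~Bleakley and J.-P. Vert, \emph{The group fused lasso for multiple change-point detection}, arXiv:1106.4199.
\bibitem{BOS} G.~Buttazzo, E.~Oudet, and E.~Stepanov, \emph{Optimal transportation problems with free Dirichlet regions}, in Variational Methods for Discontinuous Structures, Birkh\"auser, 2002.
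\bibitem{CT} D.~Cherkashin and Y.~Teplitskaya, \emph{On the horseshoe conjecture for maximal distance minimizers}, ESAIM Control Optim. Calc. Var., 24 (2018).
\bibitem{DRW} V.~G. De\u{\i}neko, R.~Rudolf, and G.~J. Woeginger, \emph{Sometimes travelling is easy: the master tour problem}, SIAM J. Discrete Math., 11 (1998).
\bibitem{DHW} D.~Z. Du, F.~K. Hwang, and J.~F. Weng, \emph{Steiner minimal trees on zig-zag lines}, Trans. Amer. Math. Soc., 278 (1983).
\bibitem{Fi} W.~D. Fisher, \emph{On grouping for maximum homogeneity}, J. Amer. Statist. Assoc., 53 (1958).
\bibitem{GP} E.~N. Gilbert and H.~O. Pollak, \emph{Steiner minimal trees}, SIAM J. Appl. Math., 16 (1968).
\bibitem{H} J.~A. Hartigan, \emph{Clustering Algorithms}, Wiley, 1975.
\bibitem{HS} T.~Hastie and W.~Stuetzle, \emph{Principal curves}, J. Amer. Statist. Assoc., 84 (1989).
\bibitem{KKLZ} B.~K\'egl, A.~Krzy\.zak, T.~Linder, and K.~Zeger, \emph{Learning and design of principal curves}, IEEE Trans. Pattern Anal. Mach. Intell., 22 (2000).
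\bibitem{KS} S.~Kirov and D.~Slep\v{c}ev, \emph{Multiple penalized principal curves: analysis and computation}, J. Math. Imaging Vision, 59 (2017); arXiv:1512.05010.
\bibitem{LS} X.~Y. Lu and D.~Slep\v{c}ev, \emph{Average-distance problem for parameterized curves}, ESAIM Control Optim. Calc. Var., 22 (2016).
\bibitem{PS} E.~Paolini and E.~Stepanov, \emph{Existence and regularity results for the Steiner problem}, Calc. Var. Partial Differential Equations, 46 (2013).
\bibitem{PW} P.~Polak and G.~Wolansky, \emph{The lazy travelling salesman problem in $\R^2$}, ESAIM Control Optim. Calc. Var., 13 (2007).
\bibitem{RT} J.~H. Rubinstein and D.~A. Thomas, \emph{Graham's problem on shortest networks for points on a circle}, Algorithmica, 7 (1992).
\bibitem{T} P.~Tilli, \emph{Some explicit examples of minimizers for the irrigation problem}, J. Convex Anal., 17 (2010).
\bibitem{W} A.~Warren, A.~Afanassiev, F.~Kobayashi, Y.-H. Kim, and G.~Schiebinger, \emph{Principal curves in metric spaces and the space of probability measures}, arXiv:2505.04168.
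\end{thebibliography}

\end{document}
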